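# Distribution-Free Convergence of Probabilistic Concept Learning: Label Noise and Optimal Time and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Concept Learning (PCL) is a variant of the Tsetlin Machine in which every literal is trained separately. Belaid et al. showed that a PCL clause with inclusion probability $0.5<p<1$ converges to a target conjunction. Their analysis assumes uniform inputs and correct labels, and it gives no rate. We remove all three limitations by controlling the share of positive training samples, with the feedback rules unchanged. On balanced classes, PCL with unbounded automata converges almost surely under arbitrary input distributions and class-conditional label noise. A growing pool of clauses achieves this without any tuning. With finite automata, $n$ features and noise margin $\gamma$, a tuned clause reaches error $\varepsilon$ with probability $1-\delta$, for $\delta\le\varepsilon$, using $O\big(\frac{n}{\gamma\varepsilon}\log\frac1\delta\big)$ states per automaton and $O\big(\frac{n^2}{\gamma^2\varepsilon^2}\log\frac1\delta\big)$ steps. Both bounds are tight for PCL. When the noise rate is bounded away from zero, both are also optimal among all learners that treat literals separately.

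## 1 Introduction

Learning a conjunction from examples is one of the oldest problems in learning theory [15]. The Tsetlin Machine (TM) [5] approaches it with one Tsetlin automaton [14] per literal, which decides whether that literal belongs in a clause. The learned model is therefore a readable logical formula.

Convergence of the TM was first studied for one bit, with and without noise [17], and then for two bits [8, 9]. Zhang, Jiao and Granmo [16] extended the analysis to any number of bits. They obtain almost sure convergence on correct labels and show that wrong labels prevent exact convergence. Belaid et al. [2] took a different route. They introduced PCL, whose feedback ignores the value of the clause, and showed that one clause converges to any conjunction if $0.5<p<1$. Their proof weights all $2^n$ inputs equally, assumes correct labels, and bounds neither time nor memory. The first assumption is essential: Section 5 shows that an exponentially small bias in one feature makes PCL fail for every $p$.

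We show that this failure comes from the class proportions. Once the share of positive samples may be chosen, the same feedback rules give the following results.

- **Almost sure convergence (Theorem 1).** On balanced classes, for arbitrary distributions and class-conditional noise, we find the exact interval of $p$ in which a clause converges. It is never empty. A growing pool of clauses with random inclusion probabilities converges without any knowledge of the distribution or the noise.
- **Finite time and memory (Theorem 2).** PCL reaches error $\varepsilon$ within the bounds stated in the abstract, from any initial state. For unknown noise, one trains several clauses and selects among them.
- **Optimality (Theorems 3 and 4).** No choice of PCL's parameters improves these bounds. At noise rates bounded away from zero, neither does any other learner that treats literals separately. Selecting the best of $k$ such learners can save only logarithmic factors in the number of samples.

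Several ingredients are classical. Angluin and Laird [1] learned conjunctions from noisy labels, and Theorem 1(b) mirrors their way of estimating the noise rate by a minimum over literals. Kearns [10] tests each literal to accuracy of order $\varepsilon/n$ and tries a grid of noise rates. His method already gives a sample size of the above order, up to logarithms, with a purpose-built algorithm. Drawing separately from the two classes is standard [6]. Our noise model and identity (1) come from Blanchard et al. [4], and our memory lower bound uses the argument of Hellman and Cover [7]. Learners with a restricted view of each sample are studied in a different model in [3]. To our knowledge, the guarantees for PCL and the matching lower bounds are new.

## 2 Tsetlin Machine

**Structure:** An input $x\in\{0,1\}^n$ has $2n$ literals $x_1,\neg x_1,\dots,x_n,\neg x_n$. A clause is a conjunction of literals, and we identify it with its set of literals. A clause has one automaton per literal, with states $1,\dots,2N$. The literal is *included* when the state exceeds $N$ and *excluded* otherwise. A move that would leave the state space has no effect. We also consider *unbounded* automata, whose state is any integer and which include the literal when the state is positive.

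**Classification:** The TM predicts by a vote of its clauses. An empty clause contributes nothing to a prediction [5, 8].

**Learning:** Rewarding Include or penalizing Exclude moves the state up by one. The opposite feedback moves it down by one. In the TM, the probabilities of these moves depend on the value of the whole clause, which couples the automata.

## 3 PCL: Feedback and Training Samples

In PCL [2], each clause has its own inclusion probability $p$, and the prediction is the disjunction of the clauses. As in the TM, we leave empty clauses out of this disjunction. This convention matters only in Theorem 1(b) and (c).

Each sample moves each automaton up or down, using fresh randomness at every step. We restate the feedback tables of [2] in these terms.

### 3.1 Feedback on positive samples

A satisfied literal moves up with probability $p$ and down otherwise. A violated literal always moves down.

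### 3.2 Feedback on negative samples

A violated literal moves up with probability $p$, and a satisfied literal moves up with probability $1-p$. Otherwise the automaton moves down.

### 3.3 Training samples

The target $C_T$ is a nonempty satisfiable conjunction of $m$ literals. Let $F_1$ be any distribution on the inputs that satisfy $C_T$, and let $F_0$ be any distribution on the other inputs. We call $(C_T,F_0,F_1)$ a *problem*. Samples labelled 1 and 0 have the distributions

$$D_1=(1-\eta_1)F_1+\eta_1F_0,\qquad D_0=(1-\eta_0)F_0+\eta_0F_1,$$

where $\eta_0,\eta_1\ge0$ and $\eta_0+\eta_1<1$. Thus $\eta_y$ is the fraction of wrong labels among the samples labelled $y$. We call $1-\eta_0-\eta_1$ the *noise margin*. By Bayes' rule, this model covers independent label flips with class-dependent rates that sum to less than 1. Comparing the coefficients of $F_0$ and $F_1$ gives

$$D_1=(1-\lambda)F_1+\lambda D_0,\qquad \lambda=\frac{\eta_1}{1-\eta_0},\qquad 1-\lambda\ge1-\eta_0-\eta_1. \tag{1}$$

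At each step, independently, the label $y$ equals 1 with probability $\pi$, and $x$ is drawn from $D_y$. We call $\pi$ the *positive share*. Any share can be obtained from an ordinary data stream by drawing $y$ first and waiting for the next sample with that label. If the stream's labels are flipped at rate $\eta\in(0,1/2)$, the expected wait is at most $1/\eta$.

**Example 1.** In [2], $F_1$ and $F_0$ are uniform, $\eta_0=\eta_1=0$, and $\pi$ is the natural share $2^{-m}$.

## 4 PCL Convergence Proofs

We first fix notation. The error of a conjunction $C$ is

$$\operatorname{err}(C)=F_1(C=0)+F_0(C=1).$$

It bounds the probability of misclassification under every mixture of $F_0$ and $F_1$.

**Definition 1 (Convergence).** A learner *converges almost surely* to $C$ if, with probability one, its output computes the function $C$ at all sufficiently large times. It *$(\varepsilon,\delta)$-converges by time $T$* if, for every problem and every $t\ge T$, its output after $t$ steps has error at most $\varepsilon$ with probability at least $1-\delta$.

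For a literal $l$, put

$$u_l=D_1(l=0),\qquad b_l=D_0(l=0),\qquad v_l=F_1(l=0).$$

By (1), $u_l=(1-\lambda)v_l+\lambda b_l$. Let $C^*=\{l:v_l=0\}$. This conjunction contains $C_T$ and has error zero. It equals $C_T$ whenever every input satisfying $C_T$ has positive probability.

Table 1 lists the four sample classes of [2] with their probabilities in our setting.

| Class | Label | Literal | Probability of the class | Probability of moving up |
|---|---|---|---|---|
| $A_1$ | 1 | satisfied | $\pi(1-u_l)$ | $p$ |
| $A_2$ | 1 | violated | $\pi u_l$ | $0$ |
| $A_3$ | 0 | satisfied | $(1-\pi)(1-b_l)$ | $1-p$ |
| $A_4$ | 0 | violated | $(1-\pi)b_l$ | $p$ |

*Table 1: Sample classes and feedback for a literal $l$.*

We use three standard facts.

- **Hoeffding's inequality.** A sum of $t$ independent variables in $[-1,1]$ exceeds its mean by at least $a>0$ with probability at most $e^{-a^2/(2t)}$.
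- **Relative entropy.** We have $\mathrm{KL}(P\|Q)\le\sum_\omega (P(\omega)-Q(\omega))^2/Q(\omega)$. By data processing, every event $G$ satisfies
$$\mathrm{KL}(P\|Q)\ge P(G)\ln\frac1{Q(G)}-\ln2. \tag{2}$$
- **The Markov chain tree theorem** (see [12]). In a finite irreducible chain, the stationary probability of a state is proportional to the total weight of the spanning trees directed towards it. The weight of a tree is the product of its transition probabilities.

**Lemma 1.** *The moves of the automaton of $l$ are independent, identically distributed $\pm1$ variables. Their mean, the drift, is*

$$d_l=(2p-1)(2\pi-1)+2(2p-1)(1-\pi)b_l-2p\pi u_l. \tag{3}$$

*Proof.* A move depends only on the current sample and fresh randomness. By Table 1, it is upward with probability

$$q_l=p\pi(1-u_l)+(1-\pi)\big(1-p+(2p-1)b_l\big).$$

Expanding $d_l=2q_l-1$ gives (3). ∎

**Lemma 2.** *Let an automaton make independent moves, upward with probability $q$, from any initial state. Put $d=2q-1$. If $d\ne0$, call Include the favoured action when $d>0$, and Exclude when $d<0$.*

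*(a) If the automaton is unbounded and $d\neq0$, it almost surely takes the favoured action from some time on. If $d=0$, it almost surely takes both actions infinitely often.*

*(b) With $2N$ states, the probability of Include tends to $q^N/(q^N+(1-q)^N)$. If $0<q<1$, both actions almost surely occur infinitely often.*

*(c) With $2N$ states, $d\ne0$ and $t\ge4N/|d|$, the action at time $t$ is the favoured one with probability at least $1-2e^{-|d|N}$.*

*Proof.* Part (a) follows from the strong law of large numbers and the recurrence of the simple random walk.

Part (b) is immediate for $q\in\{0,1\}$. Otherwise the chain is irreducible and aperiodic, and detailed balance gives state $a$ a stationary weight proportional to $(q/(1-q))^a$. Summing over the two halves of the state space gives the formula.

For (c), assume $d<0$ by symmetry. Let $X_t$ be the state minus one, and let $\xi_t$ be the $t$-th move. Since $X_t\le\max(X_{t-1}+\xi_t,0)$, induction gives

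$$X_t\le\max\Big\{X_0+\sum_{i=1}^t\xi_i,\ \max_{0\le j\le t}\sum_{i=j+1}^t\xi_i\Big\}.$$

Include means $X_t\ge N$. As $X_0<2N$, the first term reaches $N$ only if $\sum_i\xi_i\ge-N$. This is a deviation of at least $\frac34|d|t$ from the mean, so its probability is at most $e^{-9d^2t/32}\le e^{-|d|N}$.

Read backwards in time, the second term is the maximum of a random walk with drift $d$. By the gambler's ruin formula, it reaches $N$ with probability at most $\big(\frac{1-|d|}{1+|d|}\big)^N\le e^{-2|d|N}$. ∎

By part (b), the almost sure statement of [2] has to be read for unbounded automata, since finite ones leave the target infinitely often. By part (a), a clause of unbounded automata converges almost surely to $C^*$ if and only if

$$d_l>0\ \text{ for all } l\in C^*\qquad\text{and}\qquad d_l<0\ \text{ for all } l\notin C^*. \tag{4}$$

Different automata see the same samples. None of our proofs assumes that they are independent of each other.

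### 4.1 Almost sure convergence

Define $v_{\min}=\min_{l\notin C^*}v_l>0$ and

$$\rho_+=\min\Big(\{1\}\cup\Big\{\frac{u_l}{b_l}: l\notin C^*,\ b_l>0\Big\}\Big),\qquad p_-=\frac1{2-\lambda},\qquad p_+=\frac1{2-\rho_+}.$$

In this subsection only, we assume that no feature is constant on the union of the supports of $F_0$ and $F_1$. Such a feature carries no information and can be deleted.

**Theorem 1.** *Let $\pi=1/2$, let the automata be unbounded, and let all inclusion probabilities lie in $(1/2,1)$. For every problem and all noise levels with $\eta_0+\eta_1<1$, we have $p_+-p_-\ge(1-\lambda)v_{\min}/4>0$, and the following hold.*

*(a) A single clause converges almost surely to $C^*$ if and only if $p_-<p<p_+$.*

*(b) PCL with finitely many clauses converges almost surely to $C^*$ if some $p_i$ lies in $(p_-,p_+)$ and no $p_i$ equals $p_-$.*

*(c) Draw $p_1,p_2,\dots$ independently and uniformly from $(1/2,1)$. Start training clause $i$ after step $i^5$, with all its states at 0, and add it to the disjunction at step $2i^5$. This learner converges almost surely to $C^*$.*

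*Proof.* For $l\notin C^*$ with $b_l>0$,

$$\frac{u_l}{b_l}=\lambda+(1-\lambda)\frac{v_l}{b_l}\ge\lambda+(1-\lambda)v_{\min}.$$

The right side is at most 1, so $\rho_+-\lambda\ge(1-\lambda)v_{\min}$. The bound on the width follows from $p_+-p_-=(\rho_+-\lambda)/((2-\rho_+)(2-\lambda))$.

With $\pi=1/2$, equation (3) becomes

$$d_l=p\Big(\big(2-\tfrac1p\big)b_l-u_l\Big)=(2-\lambda)(p-p_-)b_l-p(1-\lambda)v_l. \tag{5}$$

Every $l\in C^*$ has $b_l>0$, because $l$ is true on the support of $F_1$ and its feature is not constant. At $p=p_-$ these literals have drift zero, so (4) fails. Three cases remain.

**Case 1: $p<p_-$.** Both terms on the right of (5) are nonpositive. The first is negative for $l\in C^*$, and the second is negative for $l\notin C^*$. Thus **the clause is eventually empty**.

**Case 2: $p_-<p<p_+$.** Literals in $C^*$ have positive drift. Any other literal has $u_l>0$ and $(2-1/p)b_l<u_l$, since $2-1/p<\rho_+$. Its drift is negative. Thus **the clause eventually equals $C^*$**.

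**Case 3: $p_+\le p<1$.** Literals in $C^*$ again have positive drift. Here $\rho_+<1$, and a literal attaining $\rho_+$ has nonnegative drift. Thus **the clause eventually contains $C^*$ but does not converge to it**.

This proves (a). In (b), the clauses of Case 1 eventually drop out of the disjunction. All remaining clauses eventually imply $C^*$, and one of them equals $C^*$. Their disjunction is therefore $C^*$.

For (c), note that $\Pr(|p_i-p_-|<i^{-2})\le4i^{-2}$. By the Borel–Cantelli lemma, almost surely there is $c>0$ with $|p_i-p_-|\ge ci^{-2}$ for all $i$. Almost surely, some $p_i$ also lies in $(p_-,p_+)$. Fix such a sequence.

Call an automaton of clause $i$ *decisive* if $p_i<p_-$ or if its literal is in $C^*$. By (5), there is $c'>0$ such that every decisive automaton of clause $i$ has $|d_l|\ge c'i^{-2}$. A clause that has joined by time $t$ has index $i\le t^{1/5}$ and has been trained for at least $t/2$ steps. By Hoeffding's inequality, the probability that some decisive automaton of such a clause takes its unfavoured action at time $t$ is at most

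$$2n\,t^{1/5}\exp\big(-c'^2t^{1/5}/4\big).$$

This is summable in $t$. Hence, almost surely, from some time on every clause that has joined is empty or contains $C^*$. By Case 2, one of them eventually equals $C^*$. ∎

Without noise, $p_-=1/2$. If the features are independent and nonconstant, every literal outside $C^*=C_T$ has $v_l=b_l$ or $v_l=1$. Then $u_l\ge b_l$, so $p_+=1$. On balanced, correctly labelled data, the full range $0.5<p<1$ of [2] is therefore valid for all such product distributions.

### 4.2 Convergence with finite time and memory

With a positive share slightly different from $1/2$, the two parameters $p$ and $\pi$ can do two jobs at once. They cancel the effect of the noise in (3), and they give every target literal a fixed positive drift, however rarely it is violated.

Let $\varepsilon,\delta\in(0,1)$ and $0<\gamma\le1-\eta_0-\eta_1$. Put

$$\kappa=\frac{\gamma\varepsilon}{20n},\qquad L=\ln\frac8{\varepsilon\delta}.$$

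For a guess $s\in[0,1-2\kappa)$ of $\lambda$, let $C^{(s)}$ be a PCL clause trained with

$$p=\frac1{2-s-2\kappa}\in(\tfrac12,1),\qquad \pi=\frac{s+2\kappa}{2s+2\kappa}\in(\tfrac12,1].$$

By (1), $\lambda+3\kappa<1$, so every $s\in[\lambda,\lambda+\kappa]$ is an admissible guess.

**Theorem 2.** *Let $N\ge2L/\kappa$ and $t\ge8N/\kappa$. The following hold for every problem and all initial states.*

*(a) If $s\in[\lambda,\lambda+\kappa]$, then after $t$ steps $\operatorname{err}(C^{(s)})\le\varepsilon$ with probability at least $1-\delta$.*

*(b) If $\lambda$ is unknown, train the $k\le1/\kappa$ clauses whose guesses are the multiples of $\kappa$ in $[0,1-2\kappa)$. At each step draw one sample of each label, and let each clause take the positive one with its own probability $\pi$ and the negative one otherwise. After $t$ steps, draw $M=\lceil8\ln(2k/\delta)/(\gamma\varepsilon)^2\rceil$ new samples of each label. Select the clause that maximizes the empirical value of*

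$$J(C)=D_1(C=1)-D_0(C=1).$$

*This clause has error at most $2\varepsilon$ with probability at least $1-2\delta$.*

The smallest admissible values are

$$N=O\Big(\frac n{\gamma\varepsilon}\ln\frac8{\varepsilon\delta}\Big),\qquad t=O\Big(\frac{n^2}{\gamma^2\varepsilon^2}\ln\frac8{\varepsilon\delta}\Big).$$

*Proof.* Since $2p-1=p(s+2\kappa)$, we have

$$(2p-1)(1-\pi)=p\pi s,\qquad(2p-1)(2\pi-1)=2p\pi\kappa.$$

Write $w_l=(1-\lambda)v_l$. Then (3) becomes

$$d_l=2p\pi\big(\kappa+(s-\lambda)b_l-w_l\big).$$

In part (a), $2p\pi\ge1/2$ and $0\le(s-\lambda)b_l\le\kappa$. Let $C$ be the clause at time $t$. We treat three kinds of literals.

**Case 1: $w_l=0$.** Here $d_l\ge\kappa/2$, so by Lemma 2(c) the literal is excluded with probability at most $2e^{-\kappa N/2}\le2e^{-L}$. Each input in the support of $F_0$ violates some target literal, and $C$ accepts that input only if this literal is excluded. Hence $\mathbb E[F_0(C=1)]\le2e^{-L}$.

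By Markov's inequality, $F_0(C=1)>\varepsilon/2$ has probability at most $4e^{-L}/\varepsilon=\delta/2$. Thus **false positives contribute at most $\varepsilon/2$, except with probability $\delta/2$**.

**Case 2: $0<w_l<4\kappa$.** There are at most $2n$ such literals. Thus **their values $w_l$ sum to at most $8n\kappa$**, whether they are included or not.

**Case 3: $w_l\ge4\kappa$.** Here $d_l\le-w_l/4\le-\kappa$. By Lemma 2(c), the literal is included with probability at most $2e^{-w_lL/(2\kappa)}$. The function $we^{-wL/(2\kappa)}$ decreases for $w\ge4\kappa$, because $L\ge1$. Therefore

$$\mathbb E\sum_{l\in C,\ w_l\ge4\kappa}w_l\ \le\ 2n\cdot2\cdot4\kappa e^{-2L}=16n\kappa e^{-2L}.$$

The sum exceeds $2n\kappa$ with probability at most $8e^{-2L}\le\delta/2$. Thus **the included literals of this kind have values summing to at most $2n\kappa$, except with probability $\delta/2$**.

A union bound gives $F_1(C=0)\le\sum_{l\in C}v_l$. So with probability at least $1-\delta$,

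$$F_0(C=1)\le\varepsilon/2,\qquad(1-\lambda)F_1(C=0)\le10n\kappa. \tag{6}$$

Since $1-\lambda\ge\gamma$ and $10n\kappa=\gamma\varepsilon/2$, this proves (a).

For (b), one of the guesses lies in $[\lambda,\lambda+\kappa]$, so one clause has error at most $\varepsilon$ with probability at least $1-\delta$. Expanding $D_0$ and $D_1$ gives the known identity [13]

$$J(C)=(1-\eta_0-\eta_1)(1-\operatorname{err}(C)).$$

By Hoeffding's inequality, all $k$ empirical values are within $\gamma\varepsilon/2$ of their means, except with probability $2ke^{-M\gamma^2\varepsilon^2/8}\le\delta$. The selected clause then has $J$ within $\gamma\varepsilon$ of the maximum. Its error exceeds the smallest error by at most $\varepsilon$. ∎

**Remark.** The same rates hold in the model of Angluin and Laird [1], where labels are flipped at rate $\eta<1/2$ and the error is the probability of misclassification. Let $\mu\in(0,1)$ be the probability that $C_T=1$. If $\mu<\varepsilon$, the constant 0 is accurate enough. Otherwise, Bayes' rule gives

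$$1-\lambda=\frac{(1-2\eta)\mu}{(1-\eta)(\eta+(1-2\eta)\mu)}\ge(1-2\eta)\mu.$$

Take $\kappa=(1-2\eta)\varepsilon/(20n)$. Then $\lambda+3\kappa<1$, which is all that the proof of (6) requires of $\kappa$. By (6), the clause in part (a) satisfies $\mu F_1(C=0)+(1-\mu)F_0(C=1)\le\varepsilon$ with probability at least $1-\delta$.

### 4.3 Optimality

We now compare PCL with all learners that share its defining property.

**Definition 2 (Literal-wise learner).** A learner is *literal-wise* if it outputs a conjunction, and its decision on each literal of $x_i$ depends only on the labels, the observed values of $x_i$, and a random seed. The seed may be shared between literals. The learner *has $S$ states* if each decision is determined by the state of an automaton with at most $S$ states, which reads $(x_i,y)$ and follows a randomized transition rule that does not change with time.

The learner may know $n$, $\varepsilon$, $\delta$ and the noise levels, and it may choose $\pi$. A PCL clause is literal-wise with $2N$ states. The definition also allows inaction, arbitrary feedback tables and arbitrary state diagrams.

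In this subsection, $\eta_0=\eta_1=\eta<1/2$ and $\gamma=1-2\eta$. We write $\mathbf 1$ for the all-ones input and $e_i$ for the input whose only zero is at position $i$.

**Theorem 3.** *Let $n\ge2$ and $\varepsilon,\delta\in(0,1/32]$. Put $h=4\gamma\varepsilon/(n-1)$ and $\Lambda=\ln\frac1{4\delta}$.*

*(a) If $\eta>0$, every literal-wise learner that $(\varepsilon,\delta)$-converges by time $T$ has $T\ge\eta\Lambda/(4h^2)$. If it has $S$ states, then also $S\ge\eta\Lambda/(2h)$.*

*(b) For every $\eta\in[0,1/2)$ and all $p$ and $\pi$, a PCL clause with $2N$ states that $(\varepsilon,\delta)$-converges by time $T$ has $T\ge\Lambda/(10h^2)$ and $N\ge\Lambda/(6h)$.*

*Proof.* Let $\sigma=4\varepsilon/(n-1)$, so that $h=\gamma\sigma\le1/8$ and $\eta+h\le1/2$. We use the following problems.

- In $\mathcal P_i$, for $1\le i<n$, the target is $x_i$. The distribution $F_1$ is concentrated on $\mathbf 1$, and $F_0$ is concentrated on $e_i$.
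- In $\mathcal P_0$, the target is $x_n$. The distribution $F_1$ gives mass $\sigma$ to each of $e_1,\dots,e_{n-1}$ and the rest to $\mathbf 1$. The distribution $F_0$ is obtained from $F_1$ by complementing all bits.

Let $t\ge T$. In $\mathcal P_i$, a conjunction with error below 1 must accept $\mathbf 1$ and reject $e_i$, so it must contain $x_i$. In $\mathcal P_0$, each included $x_i$ with $i<n$ adds $\sigma$ to $F_1(C=0)$, so error at most $\varepsilon$ allows at most $(n-1)/4$ of them. Hence

$$\Pr_{\mathcal P_i}(x_i\text{ included})\ge1-\delta,\qquad\frac1{n-1}\sum_{i<n}\Pr_{\mathcal P_0}(x_i\text{ included})\le\frac14+\delta. \tag{7}$$

In both problems, the event $x_i\ne y$ is independent of $y$. Its probability is $\eta$ in $\mathcal P_i$ and $\eta(1-\sigma)+(1-\eta)\sigma=\eta+h$ in $\mathcal P_0$.

**Time in (a).** By (7), there is an $i$ such that $x_i$ is excluded at time $T$ with probability at least $1/2$ in $\mathcal P_0$ and at most $\delta$ in $\mathcal P_i$. By (2), the relative entropy between the two laws of the information available to this decision is at least $\Lambda/2$. The seed and the labels contribute nothing to it. Each indicator of $x_i\ne y$ contributes at most $h^2/(\eta(1-\eta))\le2h^2/\eta$. Thus $T\ge\eta\Lambda/(4h^2)$.

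**Memory in (a).** Let $K$ and $K'$ be the transition matrices of the automaton of $x_i$ in $\mathcal P_i$ and $\mathcal P_0$. They are mixtures of the same two matrices, one for $x_i=y$ and one for $x_i\ne y$. Hence, entry by entry,

$$c_-K'\le K\le c_+K',\qquad c_-=\frac\eta{\eta+h},\quad c_+=\frac{1-\eta}{1-\eta-h}.$$

Let $\nu$ be the initial distribution, and discard the states that cannot be reached from it. These states are the same for $K$ and $K'$. Modify both chains so that they restart from $\nu$ with probability $\beta\in(0,1)$ at each step. The inequalities persist because $c_-\le1\le c_+$, and both chains become irreducible. Their stationary distributions are $\beta\sum_{t\ge0}(1-\beta)^t\nu K^t$ and the same expression with $K'$.

By (7), for every small enough $\beta$ there is an $i$ whose stationary probability of Include is at most $1/2$ in $\mathcal P_0$. In $\mathcal P_i$, this probability is at least $(1-\beta)^T(1-\delta)$.

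A spanning tree has at most $S-1$ edges. By the tree theorem, the stationary odds of Include in $\mathcal P_i$ are therefore at most $(c_+/c_-)^{S-1}$ times those in $\mathcal P_0$. Letting $\beta\to0$ gives

$$\Lambda\le\ln\frac{1-\delta}\delta\le(S-1)\ln\frac{c_+}{c_-}=(S-1)\int_\eta^{\eta+h}\frac{da}{a(1-a)}\le\frac{2hS}\eta.$$

**Part (b).** Let $q$ and $q'$ be the probabilities that the automaton of $x_i$ moves up in $\mathcal P_i$ and $\mathcal P_0$. They do not depend on $i$. By Table 1,

$$|q-q'|=h\,|p\pi+(1-\pi)(2p-1)|\le h.$$

Letting $t\to\infty$ in (7) and using Lemma 2(b) shows that $q'<1/2<q$. Hence $q<1/2+h\le5/8$. The same limit gives

$$\Lambda\le N\ln\frac q{1-q}\le N\,\frac{2q-1}{1-q}\le6hN.$$

Finally, the action at time $T$ is a function of the initial state and $T$ independent moves. Each move contributes relative entropy at most $h^2/(q(1-q))\le5h^2$. As in (a), the total must be at least $\Lambda/2$. ∎

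When $\delta\le\varepsilon\le1/32$, both $L$ and $\Lambda$ are of order $\ln(1/\delta)$. For known symmetric noise, Theorems 2(a) and 3 therefore show that the best possible numbers of states and steps for a PCL clause are

$$\Theta\Big(\frac n{\gamma\varepsilon}\ln\frac1\delta\Big)\qquad\text{and}\qquad\Theta\Big(\frac{n^2}{\gamma^2\varepsilon^2}\ln\frac1\delta\Big).$$

One choice of parameters attains both. If $\eta$ is bounded away from zero, both are optimal among all literal-wise learners, uniformly as $\eta\to1/2$.

The selection step in Theorem 2(b) is not literal-wise, so Theorem 3 does not cover it. The next result shows that even perfect selection gains little.

**Theorem 4.** *Let $\eta>0$, $0<\varepsilon\le1/32$ and $r=\lceil64\ln(2k)\rceil\le n-1$. Run $k$ literal-wise learners on the same $t$ samples, whose labels are chosen in advance, possibly at random. Suppose that for every problem, with probability at least $1/2$, one of the $k$ outputs has error at most $\varepsilon$. Then*

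$$t\ge\frac{\eta(n-1)^2}{2^{15}\,r\,\gamma^2\varepsilon^2}.$$

*Proof.* Split the first $n'=r\lfloor(n-1)/r\rfloor\ge(n-1)/2$ features into blocks of size $r$. Let $\sigma=8\varepsilon/n'$, so that $n'\sigma\le1/4$. Draw $z\in\{0,1\}^{n'}$ uniformly, and take the target $x_n\wedge\bigwedge_{z_i=1}x_i$ with the following distributions.

- $F_1$ gives mass $\sigma$ to each $e_i$ with $z_i=0$ and the rest to $\mathbf 1$.
- $F_0$ gives mass $\sigma$ to each $e_i$ with $z_i=1$. With probability $1/2$, it produces an input with zeros exactly at position $n$ and at one uniformly random position in each block. The remaining mass goes to $e_n$.

For a conjunction $C$, let $\hat z_i$ indicate whether $x_i\in C$. If $C$ contains a negated literal, it rejects $\mathbf 1$ and has error at least $3/4$. Otherwise it misclassifies $e_i$ whenever $\hat z_i\ne z_i$. So error at most $\varepsilon$ requires $\hat z$ and $z$ to differ in at most $n'/8$ positions.

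Fix a block. Within it, a sample has at most one zero. The probability of a zero at position $i$ is

$$\frac{\eta}{2r}+\frac\sigma2+\frac{\gamma\sigma}2(1-2z_i)\quad\text{under }D_1,\qquad\frac{1-\eta}{2r}+\frac\sigma2-\frac{\gamma\sigma}2(1-2z_i)\quad\text{under }D_0.$$

Define reference distributions on the block by dropping the last term in each expression and giving the remaining mass to the all-ones pattern. They do not depend on $z$. They give each position probability at least $\eta/(2r)$, and the all-ones pattern probability at least $3/8$. For either label, the relative entropy of the true distribution with respect to the reference is thus at most

$$r\cdot\frac{\gamma^2\sigma^2}4\cdot\frac{2r}\eta+\frac{r^2\gamma^2\sigma^2}4\cdot\frac83\le\frac{r^2\gamma^2\sigma^2}\eta.$$

Let $P$ be the joint law of $z$, the seeds, the labels and the $t$ samples restricted to the block. Let $Q$ be the same law with samples drawn from the reference distributions. If $t$ is below the claimed bound, then

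$$\mathrm{KL}(P\|Q)\le tr^2\gamma^2\sigma^2/\eta\le r/128.$$

Let $G$ be the event that one of the $k$ vectors $\hat z$ differs from $z$ in at most $r/4$ positions of the block. Since the learners are literal-wise, $G$ is determined by the variables just listed. Under $Q$, the decisions are independent of $z$, so Hoeffding's inequality gives $Q(G)\le ke^{-r/8}\le e^{-7r/64}$. By (2) and $\ln2\le r/64$,

$$P(G)\le\frac{r/128+r/64}{7r/64}=\frac3{14}.$$

By Markov's inequality, $G$ occurs in at least half of the blocks with probability at most $3/7$. When it occurs in fewer than half, every $\hat z$ differs from $z$ in more than $n'/8$ positions. The success probability, averaged over $z$, is therefore at most $3/7$. This contradicts the assumption. ∎

Theorem 2(b) uses $k\le20n/(\gamma\varepsilon)$ clauses. In the range of Theorem 4, and for $\eta$ bounded away from zero, its sample size is therefore optimal for such selection schemes up to logarithmic factors.

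## 5 Analytical Evaluation

This section compares natural and balanced class proportions in concrete settings. All values follow from the formulas above. No simulation is used.

### 5.1 Setting 1: Fixed Inclusion Probability

Take uniform inputs and correct labels. At the natural share $\pi=2^{-m}$, equation (3) gives three drifts:

- $2\pi(2p-1)$ for target literals;
- $-2p\pi$ for their negations;
- $-(1-p)\pi$ for irrelevant literals.

Criterion (4) thus holds for $0.5<p<1$, which recovers the theorem of [2]. Now fix $p=3/4$.

- **Natural share.** A target literal has drift $d=2^{-m}$. Since $\frac{1+d}{1-d}\le9^d$ for $0\le d\le1/2$, Lemma 2(b) shows that including it with limiting probability at least $3/4$ requires $N\ge2^{m-1}$.
- **Balanced classes.** By (5), the three drifts are at least $1/4$, at most $-1/2$, and exactly $-1/8$. By Lemma 2(c), $N=\lceil8\ln(4n/\delta)\rceil$ and $32N$ steps identify $C_T$ exactly with probability at least $1-\delta$, for every $m$.

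For $n=100$, $m=20$ and $\delta=0.01$, balancing reduces $N$ from at least $524{,}288$ to $85$, and $2{,}720$ updates suffice. On an unsorted stream, one still waits $2^m$ samples on average for each positive one.

### 5.2 Setting 2: Varying Inclusion Probabilities

Let $C_T=x_1\wedge\dots\wedge x_m$ with $m\ge3$, and put $\omega=2^{1-m}$. Let the labels be correct, and let the features be independent and uniform, except that $\Pr(x_1=1)=1/2+\omega$.

- **Natural share.** Here $\pi=\omega(1/2+\omega)<\omega$. By (3), the drifts of $x_1$ and $x_2$ are $2(2p-1)(\pi-\omega)$ and $2(2p-1)\pi$. They are never both positive, so no value of $p$ gives convergence to $C_T$.
- **Balanced classes.** By Theorem 1, every $p\in(1/2,1)$ gives convergence to $C_T$.

Noise raises the lower end of the interval. With uniform inputs, $m=2$ and one fifth of the labels flipped, we have $\eta_1=3/7$, $\eta_0=1/13$ and $\lambda=13/28$. On balanced classes, a clause with $p\in(1/2,1)$ then converges to $C_T$ exactly when $p>28/43$.

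## 6 Conclusion

The convergence of PCL requires neither uniform inputs nor correct labels, provided that the share of positive samples is controlled. On balanced classes, clauses with different inclusion probabilities adapt to unknown noise through their disjunction alone. With a tuned share, finite automata attain the best time and memory possible for PCL. At noise rates bounded away from zero, these are also the best possible for any literal-wise learner.

Our theorems concern PCL and give no rate for the original TM. The lower bounds do, however, measure the cost of discarding clause values. In the setting of Theorem 3, an unrestricted learner with unlimited computation needs only $O((n+\ln(1/\delta))/(\gamma^2\varepsilon))$ samples [11]. A natural next step is to determine how much of this gap clause-dependent feedback can close.
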